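# THE ACCURACY NEEDED TO GENERATE A DISCRETE RANDOM VARIABLE FROM REAL VALUES OF ITS GENERATING FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black box evaluates a probability generating function on $[0,1]$ with error at most $e^{-b}$, where the caller chooses $b$. We ask how large $b$ must become before a random variate with exactly the right distribution can be returned. Over distributions with mean at most $\mu$, the minimax expected value of the largest $b$ requested is asymptotic to $\pi\mu$ as $\mu\to\infty$. It is asymptotic to $(\pi^2/2)\log\mu$ if the probabilities are known to be nonincreasing, and it is $\log\log\mu+O(1)$ if they are known to be convex. Only the accuracy of the function values is charged.

**Keywords and phrases.** Generating function, random variate generation, lower bounds, finite precision, sinc interpolation, one-sided approximation. **AMS Subject Classifications.** Primary 65C10. Secondary 30E10, 65Y20.

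## 1. Introduction.

Consider a probability vector $p=(p_0,p_1,\ldots)$ with mean $\mu\le\infty$ that is accessible only through its generating function

$$k(s)=k_p(s)=\sum_{n=0}^\infty p_ns^n\qquad(0\le s\le1).$$

Devroye (1991) showed that a random variate $X$ with distribution $p$ can be generated from finitely many values of $k$. His algorithms estimate $p_n$ by a difference quotient of order $n$ and step $t$. He warns that this may lose much accuracy on a machine with short words, and then works with exact real numbers.

The loss is large. The quotient amplifies errors in $k$ by up to $2^n/(n!\,t^n)$, and the truncation bound used in those algorithms is below one only when $t<1/(n(n+1))$. The amplification then exceeds $n^n$, so that at least of the order of $n\log n$ digits are needed. We determine how much of this loss can be avoided by any method.

A **box** for $p$ is a measurable function that maps each pair $(s,b)$, with $s\in[0,1]$ and $b\ge0$, to a number within $e^{-b}$ of $k(s)$. We call $b$ the **accuracy** of the call; it amounts to $b/\log2$ bits. The **error-free box** always returns $k(s)$.

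A **generator** is a randomized algorithm that calls a box adaptively. It is **exact on a class** of distributions if, for every $p$ in the class and every box for $p$, it halts with probability one and its output $X$ has distribution $p$. Its cost $B$ is the largest accuracy that it requests (zero if it makes no call). The precision of the arguments $s$ and the generator's own computations are not charged.

For a class $\mathcal F$, let

$$B^*(\mathcal F,\mu)=\inf\ \sup\ E(B).$$

The infimum is over generators that are exact on $\mathcal F$. The supremum is over all $p\in\mathcal F$ with mean at most $\mu$ and all boxes for $p$. Let $\mathcal A$ be the class of all distributions, $\mathcal M$ that of the monotone ones ($p_n\ge p_{n+1}$), and $\mathcal C$ that of the convex ones ($p_n-2p_{n+1}+p_{n+2}\ge0$).

**THEOREM 1.** *As $\mu\to\infty$, the minimax accuracy is as follows.*

| CLASS $\mathcal F$ | $B^*(\mathcal F,\mu)$ |
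|---|---|
| All distributions, $\mathcal A$ | $\pi\mu+O(\mu^{1/3}\log^{2/3}\mu)$ |
| Monotone distributions, $\mathcal M$ | $(\pi^2/2+o(1))\log\mu$ |
| Convex distributions, $\mathcal C$ | $\log\log\mu+O(1)$ |

Each upper bound is achieved by one generator that does not know $\mu$. These generators make $O(1+E(X^3))$ calls on average, which is the order of the main term in Devroye's bound for his inversion method.

The first lower bound holds in a stronger form. Give a generator that is exact on $\mathcal A$ the error-free box of any mixture of geometric distributions. Then $B\ge\pi X-O(X^{1/3})$ *with probability one*. Thus about $4.53\,n$ bits must be requested before the value $n$ can be returned. Knowledge of monotonicity, which brings modest gains in section 14 of Devroye (1991), reduces the required accuracy exponentially.

Exact generation from approximate probabilities or distribution functions has been studied in a similar oracle model; see Draper, Harris and Saad (2026) and the references there. In that setting no ill-posed inversion intervenes. The same is true when $k$ can be evaluated at complex points, since Cauchy's formula then gives stable estimates of $p_n$ (Abate and Whitt, 1992; Bornemann, 2011). Our lower bounds concern arguments in $[0,1]$.

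The closest results for real arguments come from the theory of ill-posed problems. Real Laplace inversion amplifies the Mellin frequency $\xi$ by about $e^{\pi|\xi|/2}$ (McWhirter and Pike, 1978; Epstein and Schotland, 2008). The error of analytic continuation from noisy data is governed by harmonic measure (Miller, 1970; Trefethen, 2020). Brown and Grabovsky (2024) find the exact exponent for extrapolating completely monotone functions, in a geometry conformally equivalent to ours. The constant $\pi$ in the first row can be anticipated from such estimates. Borwein, Erdélyi and Kós (1999) ask how small polynomials with bounded coefficients can be on $[0,1]$.

A lower bound for exact generators requires more: nearby probability vectors in the given class that reduce a prescribed $p_n$ by essentially the largest possible amount. We know of no earlier lower bound on the accuracy needed for generation from $k$, and of no earlier generator that attains any row of Theorem 1.

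Section 2 reduces the problem to certifying lower bounds for the $p_n$'s. Sections 3 and 4 treat $\mathcal A$, and sections 5 through 7 treat $\mathcal M$ and $\mathcal C$. Logarithms are natural, $i$ is the imaginary unit, $\operatorname{sinc}x=(\sin x)/x$, and $\|\cdot\|$ is the supremum norm on $[0,1]$. The letter $C$ denotes universal constants that may change from line to line.

## 2. Two general principles.

All our lower bounds rest on the following observation.

**LEMMA 1.** *Indistinguishable distributions. Let a generator be exact on $\mathcal F$, and let $p,q\in\mathcal F$ satisfy $\|k_p-k_q\|\le e^{-b}$. When the generator is run with the error-free box for $p$,*

$$P(X=n,\ B\le b)\le q_n\qquad(n\ge0).$$

PROOF. Answer calls of accuracy at most $b$ by $k_p(s)$, and all other calls by $k_q(s)$. This is a box for $q$, so with it the output equals $n$ with probability $q_n$. Use the same random numbers in both runs. The runs then coincide on the event $B\le b$. □

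The same proof applies to any box for $p$ whose errors are at most half the tolerance, provided that $\|k_p-k_q\|\le e^{-b}/2$. Our lower bounds therefore change by at most $\log 2$ if answers must be dyadic rationals.

For the upper bounds we use a form of the series method (Devroye, 1981). It runs in stages $\lambda=\lambda_0,\lambda_0+1,\ldots$, where $\lambda_0$ is a sufficiently large universal integer. Stage $\lambda$ computes numbers $l_\lambda(n)\le p_n$, of which finitely many are nonzero.

```
Generate a uniform [0,1] random variate U.
S ← 0; all table entries m_n are initially 0.
for λ = λ_0, λ_0 + 1, ... do
    Compute the lower bounds l_λ(n), without using U.
    for each n with l_λ(n) > m_n do
        S ← S + l_λ(n) − m_n
        m_n ← l_λ(n)
        if U < S then return X ← n
```

Let $\Lambda$ be the last stage entered.

**LEMMA 2.** *Generation from lower bounds. Put $\epsilon_\lambda=1-\sum_n\max(l_\lambda(n),0)$. Then $P(\Lambda>\lambda)\le\epsilon_\lambda$. If $\epsilon_\lambda\to0$, the output has distribution $p$.*

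PROOF. The algorithm assigns disjoint subintervals of $[0,1]$ to the integers. Those assigned to $n$ have total length $m_n\le p_n$. After stage $\lambda$, all the intervals together have length at least $1-\epsilon_\lambda$. If this tends to one, each $m_n$ must tend to $p_n$. □

## 3. A generator for arbitrary distributions.

We replace finite differences by sinc interpolation after a conformal change of variable, a standard device (Stenger, 1993). The function

$$K(u)=k(\tanh^2(u/2))$$

is even, analytic for $|\operatorname{Im}u|<\pi/2$, and continuous and bounded by one on the closed strip. For $\lambda\ge1$, put $h=\pi/\lambda$ and

$$S_j(u)=\frac{\sin\lambda(u-jh)}{\lambda\sinh(u-jh)}\qquad(j\in\mathbb Z).$$

**LEMMA 3.** *Interpolation from inexact values. Assume that $|y_j-K(jh)|\le e^{-\pi\lambda/2}$ for $|jh|\le R$, and let $\widetilde K=\sum_{|jh|\le R}y_jS_j$. If $|\operatorname{Re}u|\le R-2\lambda$ and $|\operatorname{Im}u|\le\pi/2-1/\lambda$, then*

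$$|\widetilde K(u)-K(u)|\le C\lambda\,e^{-\lambda(\pi/2-|\operatorname{Im}u|)}.$$

PROOF. Apply the residue theorem on the part of the strip with $|\operatorname{Re}\zeta|\le(J+\frac12)h$, and let $J\to\infty$. This gives

$$K(u)-\sum_jK(jh)S_j(u)=\frac{\sin\lambda u}{2\pi i}\int\frac{K(\zeta)\,d\zeta}{\sin\lambda\zeta\,\sinh(\zeta-u)},\tag{1}$$

where the integral is over the boundary of the strip. There $|\sin\lambda\zeta|\ge\sinh(\pi\lambda/2)$, and

$$|\sinh(\zeta-u)|^2\ge\sinh^2(\operatorname{Re}(\zeta-u))+\sin^2(1/\lambda).$$

Hence (1) obeys the stated bound.

Next, $|\sin\lambda w|\le e^{\lambda|\operatorname{Im}w|}\min(1,\lambda|w|)$. Also $|\sinh w|\ge\max(2|w|/\pi,\sinh|\operatorname{Re}w|)$ when $|\operatorname{Im}w|\le\pi/2$. Thus

$$|S_j(u)|\le Ce^{\lambda|\operatorname{Im}u|}e^{-|\operatorname{Re}u-jh|}.$$

The errors in the $y_j$'s therefore contribute at most $C\lambda e^{\lambda|\operatorname{Im}u|-\pi\lambda/2}$. The omitted terms contribute at most $C\lambda e^{\lambda|\operatorname{Im}u|-2\lambda}$. □

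Let $u(\tau)=\log\frac{1+\tau}{1-\tau}$ for $|\tau|<1$, so that $K(u(\tau))=k(\tau^2)$. We will need the inequalities

$$t-\frac{t^3}6\le\frac\pi2-2\arctan e^{-t}=\int_0^t\frac{dx}{\cosh x}\le t\qquad(t>0).\tag{2}$$

In stage $\lambda$, take $R=3\lambda$, and obtain the $y_j$'s by $O(\lambda^2)$ calls of accuracy $\pi\lambda/2$. Let $\tilde p_n$ be the coefficient of $\tau^{2n}$ in $\widetilde K(u(\tau))$. It is a fixed linear combination of the $y_j$'s. Define

$$n_\lambda=\lfloor\lambda/2-5\lambda^{1/3}\log^{2/3}\lambda\rfloor,$$

and take $\lambda_0$ so large that $\lambda/3\le n_\lambda\le\lambda/2-1$ for $\lambda\ge\lambda_0$.

**LEMMA 4.** *Estimates of the probabilities. For $\lambda\ge\lambda_0$ and $n\le n_\lambda$, we have $|\tilde p_n-p_n|\le\lambda^{-8}$.*

PROOF. Put $t=(\log\lambda/\lambda)^{1/3}$. On the circle $|\tau|=e^{-t}$,

$$|\operatorname{Re}u(\tau)|\le\log\coth(t/2),\qquad|\operatorname{Im}u(\tau)|\le2\arctan e^{-t}.$$

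By (2), Lemma 3 applies on this circle when $\lambda$ is large. Since $(\lambda-2n)t\ge10\log\lambda$, Cauchy's estimate gives

$$|\tilde p_n-p_n|\le C\lambda\exp(2nt-\lambda t+\lambda t^3/6)\le C\lambda^{1+1/6-10}\le\lambda^{-8}.\quad\square$$

**THEOREM 2.** *Take $l_\lambda(n)=\tilde p_n-\lambda^{-8}$ for $n\le n_\lambda$, and $l_\lambda(n)=0$ otherwise. The resulting generator is exact on $\mathcal A$. For every $p$ and every box,*

$$E(B)\le\pi\mu+C\mu^{1/3}\log^{2/3}(2+\mu)+C,$$

*and the expected number of calls is at most $C(1+E(X^3))$.*

PROOF. Lemmas 2 and 4 give exactness, and

$$P(\Lambda>\lambda)\le P(X>n_\lambda)+\lambda^{-7}.\tag{3}$$

If $\lambda\ge\lambda_0$ and $n_\lambda<x$ for an integer $x$, then $\lambda\le3x$, and hence $\lambda\le2x+Cx^{1/3}\log^{2/3}(2+x)$. Summing (3) over $\lambda$, we obtain

$$E(\Lambda)\le C+2\mu+CE\big(X^{1/3}\log^{2/3}(2+X)\big).$$

By the inequalities of Hölder and Jensen, the last expectation is at most $\mu^{1/3}\log^{2/3}(2+\mu)$. Now use $B=\pi\Lambda/2$. The number of calls is at most $C\Lambda^3$, and (3) gives $E(\Lambda^3)\le C(1+E(X^3))$. □

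## 4. A lower bound for arbitrary distributions.

We want to remove all the mass at $n$ while hardly changing $k$. For this we need a power series that is very small on $[0,1)$ and whose largest coefficient has index exactly $n$.

**LEMMA 5.** *A small power series. For every $n\ge1$ there is a real series $A(s)=\sum_xa_xs^x$ with $|a_x|\le1$ for all $x$, $a_n=-1$, and*

$$|A(s)|\le\exp(-\pi n+Cn^{1/3})\qquad(0\le s<1).$$

PROOF. For bounded $n$, take $A(s)=-s^n$. Now let $\lambda$ be a large integer, and write

$$f(\tau)=e^{i\lambda u(\tau)}=\sum_{j\ge0}i^jd_j\tau^j.$$

The coefficients are values of the Mittag-Leffler polynomials (Bateman, 1940). Put $y_j=jd_j$ and $c_j=\lambda/j$. From $(1-\tau^2)f'=2i\lambda f$ we obtain

$$y_0=0,\qquad y_1=2\lambda,\qquad y_{j+1}+y_{j-1}=2c_jy_j\quad(j\ge1).\tag{4}$$

In particular the $d_j$'s are real. The function

$$F(s)=\cos(\lambda u(\sqrt s))=\sum_{x\ge0}(-1)^xd_{2x}s^x$$

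is bounded by one on $[0,1)$. We locate its largest coefficient and then estimate its size.

*The first peak.* Let $\Delta_j=y_{j+1}-y_j$, so that $\Delta_j-\Delta_{j-1}=-2(1-c_j)y_j$. Let $N$ be the first index with $\Delta_N\le0$. Since $c_j\ge1$ for $j\le\lambda$, we have $N>\lambda$.

We claim that $N\le\lambda+2m$, where $m=\lceil\lambda^{1/3}\rceil$. If not, then on $\lambda\le j\le\lambda+2m$ the $y_j$'s are positive and increasing, and the $\Delta_j$'s are positive and nonincreasing. Thus $y_{\lambda+m}\ge m\Delta_{\lambda+m}$. As $1-c_j\ge m/(\lambda+m)$ for $j>\lambda+m$,

$$\Delta_{\lambda+2m}\le y_{\lambda+m}\left(\frac1m-\frac{2m^2}{\lambda+m}\right)\le0,$$

which is a contradiction.

*Later coefficients.* We use a discrete form of Sonin's argument (Szegő, 1975, section 7.31). For $j>\lambda$, define

$$Q_j=\frac{\Delta_{j-1}^2}{1-c_j}+2y_jy_{j-1}=\frac{\Delta_j^2}{1-c_j}+2y_jy_{j+1}.$$

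The two expressions agree by (4). Since $1-c_j$ increases, $Q_{j+1}\le Q_j$. Also,

$$(1-c_j)Q_j=(y_{j-1}-c_jy_j)^2+(1-c_j^2)y_j^2,$$

so that $Q_j\ge(1+c_j)y_j^2\ge2c_jy_j^2$. At the peak, $0<\Delta_{N-1}\le2(1-c_N)y_N$, and thus $Q_N\le2y_N^2$. It follows that

$$d_j^2\le\frac{y_N^2}{\lambda j}\qquad(j\ge N).$$

By (4), some even $j'\in\{N-1,N,N+1\}$ has $y_{j'}\ge c_Ny_N$, and so $d_{j'}\ge\lambda y_N/(N(N+1))$. Therefore $|d_j|<d_{j'}$ whenever $j>N^2(N+1)^2/\lambda^3$. We conclude that $M=\max_x|d_{2x}|$ is attained at an index $x^*$ with

$$2x^*\le N^2(N+1)^2/\lambda^3\le\lambda+C_1\lambda^{1/3},$$

where $C_1$ is universal.

*The size of $M$.* By (2),

$$\frac M{1-e^{-2/\lambda}}\ge F(-e^{-2/\lambda})=\cosh(2\lambda\arctan e^{-1/\lambda})\ge\tfrac12e^{\pi\lambda/2-1}.$$

Hence $M\ge e^{\pi\lambda/2}/(6\lambda)$.

For large $n$, choose $\lambda=\lfloor2n-C_1(2n)^{1/3}\rfloor$. Then $x^*\le n$, and $A(s)=\pm s^{n-x^*}F(s)/M$ has the required properties for one choice of sign. □

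**THEOREM 3.** *Let $p_n=\int(1-\theta)\theta^n\,d\nu(\theta)$, where $\nu$ is a probability measure on $[0,1)$. Any generator that is exact on $\mathcal A$, when run with the error-free box for $p$, satisfies*

$$B\ge\pi X-CX^{1/3}\quad\text{with probability one.}$$

*If $\mu<\infty$, it follows that $E(B)\ge\pi\mu-C\mu^{1/3}$.*

PROOF. Fix $n\ge1$, take $A$ from Lemma 5, and call the bound in that lemma $\delta$. Since $B\ge0$, we may assume that $\delta\le1/2$. The function

$$g(s)=\sum_xa_xp_xs^x=\int(1-\theta)A(\theta s)\,d\nu(\theta)$$

satisfies $\|g\|\le p_0\delta$. Define $q_x=p_x(1+a_x)$ for $x\ge1$, and $q_0=p_0(1+a_0)-g(1)$. As $|a_0|=|A(0)|\le\delta$, we have $q_0\ge p_0(1-2\delta)\ge0$.

Thus $q$ is a probability vector with $q_n=0$ and $\|k_q-k_p\|\le2\delta$. By Lemma 1, $P(X=n,\ B\le-\log(2\delta))=0$. This proves the first statement. The second follows from Jensen's inequality. □

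The generator of Theorem 2 is therefore optimal, up to lower-order terms, at every mixture of geometric distributions with a large finite mean.

## 5. Generators for monotone and convex distributions.

Under a shape restriction, stage $\lambda$ can certify most of the mass far beyond $n_\lambda$. We first need a uniform approximation of $k$ that loses only a constant factor.

**LEMMA 6.** *Uniform approximation. For $b\ge1$, finitely many calls of accuracy $b$ yield a function $\tilde k$ with $\|\tilde k-k\|\le Ce^{-b}$. The number of calls is at most $Cb(b+\log(1+\mu))$.*

PROOF. Let $R_0$ be the first nonnegative integer for which the answer for $K(R_0)$ is at least $1-2e^{-b}$. It exists because $K(u)\uparrow1$ as $u\to\infty$. Since $1-K(u)\le4\mu e^{-u}$, we have $R_0\le b+\log(1+\mu)+3$. For $u\ge R_0$, the constant one approximates $K(u)$ to within $3e^{-b}$.

For $0\le u<R_0$, use (1) with $\lambda=2b$ and with $K(\zeta)$ replaced by $K(\zeta)\operatorname{sinc}(\lambda(\zeta-u)/2)$. The remainder is at most $C\lambda e^{-\pi\lambda/4}\le Ce^{-b}$. The weight of $K(jh)$ is now at most $\min(1,2(\lambda u-j\pi)^{-2})$ in absolute value, and these bounds have sum at most $C$. Errors in the data therefore contribute at most $Ce^{-b}$. Omitting the nodes with $|jh|>R_0+2\lambda$ costs at most $C\lambda e^{-2\lambda}$. □

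We treat both classes together, with $r=1$ for $\mathcal M$ and $r=2$ for $\mathcal C$. Define a function $f$ on $[0,\infty)$ as follows.

- If $r=1$, let $f(z)=p_{\lfloor z\rfloor}$. This function is nonincreasing.
- If $r=2$, let $f$ be linear between integers, with $f(0)=2p_0$ and $f(n+1)=p_n$. This function is convex and nonincreasing.

In both cases

$$\int_{n+r-1}^{n+r}f(z)\,dz=p_n-\frac{r-1}2(p_n-p_{n+1})\le p_n,\tag{5}$$

and the Laplace transform of $f$ is

$$L(t)=k(e^{-t})\left(\frac{1-e^{-t}}t\right)^r+2(r-1)k(0)\int_0^1(1-z)e^{-tz}\,dz.\tag{6}$$

As in Khinchine's theorem, $f$ is a mixture of rectangles or of triangles:

$$f(z)=\int_{y>z}\frac ry\Big(1-\frac zy\Big)^{r-1}d\nu(y).$$

Here $\nu$ is a measure on the positive integers, with total mass $1$ if $r=1$ and $1+p_0$ if $r=2$. On a logarithmic scale this reads

$$e^vf(e^v)=\int\varphi(\log y-v)\,d\nu(y),\qquad\varphi(w)=re^{-w}(1-e^{-w})^{r-1}1_{w>0}.\tag{7}$$

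We will replace $\varphi$ by a minorant that contains only low frequencies. For $r=1$ this is the extremal function of Graham and Vaaler (1981), built by the method of Beurling and Selberg. We include the verification, since it also gives the case $r=2$. Fourier transforms are taken with the kernel $e^{-i\xi w}$.

**LEMMA 7.** *Band-limited minorants. For $\lambda\ge1$ there is a continuous integrable function $\psi$ whose Fourier transform vanishes outside $[-\lambda,\lambda]$, and for which*

$$0\le\varphi(w)-\psi(w)\le C\lambda^{1-r}\operatorname{sinc}^2(\lambda w/2).$$

*If $r=1$, then also $\int(\varphi-\psi)\le\pi/\lambda$.*

PROOF. For $a>0$, define

$$H_a(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\sum_{n\ge1}e^{-an}\left(\frac1{(x-n)^2}-\frac a{x-n}+\frac ax\right).$$

The $n$-th term is $e^{-an}$ times

$$\operatorname{sinc}^2(\pi(x-n))-(-1)^n\,an\operatorname{sinc}(\pi x)\operatorname{sinc}(\pi(x-n)).$$

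Thus $H_a$ is entire and integrable, its transform vanishes outside $[-2\pi,2\pi]$, and $\int H_a=1/(e^a-1)$.

Let $\beta(w)=w/(e^w-1)$. Then $-1<\beta'<0$, and $\beta''$ is bounded. Termwise integration gives

$$\sum_{n\ge1}e^{-an}\left(\frac1{(x-n)^2}-\frac a{x-n}\right)=\int_0^\infty\beta(a+w)e^{xw}\,dw\qquad(x<1),$$

$$e^{-ax}\Big(\frac\pi{\sin\pi x}\Big)^2=\int_{-\infty}^\infty\beta(a+w)e^{xw}\,dw\qquad(0<x<1).$$

Also $\sum_{n\ge1}ae^{-an}=\beta(a)$. Hence

$$e^{-ax}1_{x>0}-H_a(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\int_0^\infty|\beta(a-w\operatorname{sgn}x)-\beta(a)|\,e^{-|x|w}\,dw.\tag{8}$$

This holds directly for $x<0$ and $0<x<1$, and by analytic continuation for all $x>0$.

The right side of (8) lies between $0$ and $\operatorname{sinc}^2(\pi x)$. When $a$ is replaced by $2a$, it changes by at most $a\sup|\beta''|\operatorname{sinc}^2(\pi x)$. At $x=0$ the left side vanishes.

Put $a=2\pi/\lambda$ and $x=w/a$. For $r=1$, take $\psi(w)=H_a(x)$, and note that $\int\psi=\beta(a)\ge1-a/2=1-\pi/\lambda$. For $r=2$, take

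$$\psi(w)=2H_a(x)-2H_{2a}(x)-2a\sup|\beta''|\operatorname{sinc}^2(\pi x).\quad\square$$

The resulting lower bound for (7) can be recovered from $G(u)=L(e^{-u})$ by a convolution.

**LEMMA 8.** *Deconvolution. There is a real function $\kappa$, depending only upon $r$ and $\lambda$, with $\int|\kappa|\le C\lambda^4e^{\pi\lambda/2}$ and*

$$(\kappa*G)(v)=\int\psi(\log y-v)\,d\nu(y).$$

PROOF. By (7), $G(u)=\int\Phi(u-\log y)\,d\nu(y)$, where

$$\Phi(x)=\int\varphi(w)\exp(-e^{-w-x})\,dw.$$

This is a distribution function, and its density has Fourier transform

$$D(\xi)=\Gamma(1+i\xi)\prod_{j=1}^r\frac j{j-i\xi}.$$

Take a smooth even function $\omega$ that equals one on $[-\lambda,\lambda]$, vanishes outside $[-\lambda-1,\lambda+1]$, and satisfies $|\omega|+|\omega'|\le C$. Let $\rho$ be the real Schwartz function with transform $\omega/D$. Then $\rho'*\Phi=\rho*\Phi'$ has transform $\omega$. So $\kappa=\psi(-\,\cdot)*\rho'$ satisfies $(\kappa*\Phi)(x)=\psi(-x)$, which proves the identity.

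For the norm, recall that $|\Gamma(1+i\xi)|^2=\pi\xi/\sinh\pi\xi$ and $|(\Gamma'/\Gamma)(1+i\xi)|\le C\log(2+|\xi|)$. Thus $\xi\omega(\xi)/D(\xi)$ and its derivative have $L^2$ norms at most $C\lambda^4e^{\pi\lambda/2}$. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\int|\rho'|$ obeys a bound of the same form. Finally, $\int|\psi|\le C$ by Lemma 7. □

Stage $\lambda$ of the generator is now as follows.

```
[Small values.]
  Compute l_λ(n) for n ≤ n_λ as in Theorem 2.
[Range.]
  V ← first integer ≥ λ for which the answer at s = 1 − e^(−V),
      with accuracy 2 log λ, is at least 1 − 2/λ².
[Large values.]
  b ← πλ/2 + 7 log λ + log V
  Approximate k by Lemma 6, with accuracy b.
  Let G~ be the approximation of G obtained from it through (6).
  g ← κ * G~ − 1/(λ²V)
  for n_λ < n < e^V do
      l_λ(n) ← integral of g over [log(n+r−1), log(n+r)]
```

All other $l_\lambda(n)$ are zero. Once the two searches (for $V$, and for $R_0$ in Lemma 6) have ended, each $l_\lambda(n)$ is an affine function of finitely many answers, with known coefficients.

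**THEOREM 4.** *For $r=1$ this generator is exact on $\mathcal M$, and for every $p\in\mathcal M$ and every box,*

$$E(B)\le\frac{\pi^2}2E(\log(1+X))+\log\log(3+\mu)+C.$$

*For $r=2$ it is exact on $\mathcal C$, and for every $p\in\mathcal C$ and every box,*

$$E(B)\le\log\log(3+\mu)+C.$$

*In both cases the expected number of calls is at most $C(1+E(X^3))$.*

PROOF. The search for $V$ ends because $k$ is continuous at one. Since $1-k(s)\le\mu(1-s)$, we have $V\le\lambda+1+\log(1+\mu)$. Moreover,

$$(1-e^{-1})P(X\ge e^V)\le1-k(1-e^{-V})\le3\lambda^{-2}.\tag{9}$$

By (6) and Lemmas 6 and 8, the error in $\kappa*\widetilde G$ is at most

$$C\lambda^4e^{\pi\lambda/2-b}=\frac C{\lambda^3V}\le\frac1{\lambda^2V}$$

for $\lambda\ge\lambda_0$. Together with (7) and Lemma 7, this gives

$$(\kappa*G)(v)-\frac2{\lambda^2V}\le g(v)\le e^vf(e^v).\tag{10}$$

Hence $l_\lambda(n)\le p_n$, by (5).

The intervals of integration lie in $[\log(\lambda/3),V+1]$, which has length at most $2V$. Adding the losses in Lemma 4, (5), (9) and (10), we find

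$$\epsilon_\lambda\le\frac C{\lambda^2}+\frac{r-1}2\,p_{n_\lambda+1}+\int\!\!\int_{v\ge\log(\lambda/3)}(\varphi-\psi)(\log y-v)\,dv\,d\nu(y).\tag{11}$$

The bound on $V$ shows that

$$B\le\frac\pi2\Lambda+8\log\Lambda+\log\log(3+\mu)+C.\tag{12}$$

*The monotone case.* Let $Y$ have distribution $\nu$. The inner integral in (11) never exceeds $\pi/\lambda$. If $y\le\lambda/9$, it involves only arguments below $-1$, and is then at most $C\lambda^{-2}$ by Lemma 7. Therefore

$$\epsilon_\lambda\le\frac\pi\lambda P(9Y>\lambda)+\frac C{\lambda^2}.$$

Lemma 2 now gives exactness, $E(\log\Lambda)\le C$, and $E(\Lambda)\le\pi E(\log Y)+C$. If $U$ is uniform on $[0,1]$ and independent of $X$ and $Y$, both $X+U$ and $UY$ have density $f$. So $E(\log Y)\le1+E(\log(1+X))$, and the bound follows from (12).

*The convex case.* Here Lemma 7 gives $\int(\varphi-\psi)\le C\lambda^{-2}$. Thus $\epsilon_\lambda\le C\lambda^{-2}+p_{\lceil\lambda/3\rceil}$, and the sum of these bounds over $\lambda$ is at most $C$. So the generator is exact and $E(\Lambda)\le C$. Again apply (12).

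Finally, stage $\lambda$ makes at most $C(\lambda+\log(1+\mu))^2$ calls. Inequality (3) remains valid, because the lower bounds of Theorem 2 are still used. This gives the bound on the number of calls. □

## 6. A lower bound for monotone distributions.

We show that the loss $\pi/\lambda$ in Lemma 7 cannot be avoided. The idea is to gather the differences $p_x-p_{x+1}$ into clusters spaced $2\pi/\lambda$ apart on a logarithmic scale, with one cluster just to the left of $n$. This moves about half a period's worth of differences past $n$, and so lowers $p_n$.

For small $x$ the integers are too sparse to carry such a pattern without a visible change in $k$. We therefore switch the pattern off there by an analytic cutoff.

Fix $0<\epsilon<1/10$, and put $\alpha=\pi/2-\epsilon$. Choose a real trigonometric polynomial

$$T(x)=\sum_{1\le|j|\le m}t_je^{ijx}\qquad\text{with}\quad T'\ge-1,\quad T(0)\ge\pi-\epsilon.$$

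A small translate of a high-order Fejér mean of the periodic function $\pi-x$ $(0<x<2\pi)$ will do, since the derivative of such a mean is the Fejér kernel minus one. For real $\lambda\ge1$, define

$$\chi(z)=\exp\Big(-\frac{c\lambda^2}z\,e^{-\eta z/\lambda}\Big),\qquad c=\frac{e\pi(m+1)^2}{\sin(\epsilon/2)},\qquad\eta=\frac{\epsilon^2}{2c}.$$

On the positive axis, $0<\chi<1$. Constants $C_\epsilon$ may depend upon $\epsilon$ and $T$.

**LEMMA 9.** *An oscillating sum. If $\xi=j\lambda$ with $1\le|j|\le m$, and $0\le\vartheta<1$, then*

$$\Big|\sum_{x\ge1}(x+1)\chi(x)x^{i\xi}\vartheta^x\Big|\le\frac{C_\epsilon\,e^{-(\alpha-\epsilon)\lambda}}{(1-\vartheta)^2}.$$

PROOF. We first bound $\chi$ in the sector $|\arg z|\le\alpha$. If $\eta|z|/\lambda\le\epsilon/2$, the argument of $e^{-\eta z/\lambda}/z$ is at most $\pi/2-\epsilon/2$ in absolute value. Hence

$$|\chi(z)|\le\exp(-\pi(m+1)^2\lambda^2/|z|).$$

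This case includes all $|z|\le(m+1)\lambda$. In the remaining case, the exponent in the definition of $\chi$ has modulus at most $c\lambda^2/|z|\le\epsilon\lambda$. Therefore

$$\Big(1+\frac1{|z|}\Big)|\chi(z)|\le\begin{cases}2e^{-\pi(m+1)\lambda}&(|z|\le(m+1)\lambda),\\2e^{\epsilon\lambda}&(|z|>(m+1)\lambda).\end{cases}\tag{13}$$

The case $\vartheta=0$ is trivial, so write $\vartheta=e^{-t}$. By conjugation we may assume that $\xi>0$. The function $H(z)=(z+1)\chi(z)z^{i\xi}e^{-tz}$ decays rapidly at zero and at infinity in the sector. By the residue theorem,

$$\sum_{x\ge1}H(x)=\int_{\arg z=\alpha}\frac{H(z)\,dz}{1-e^{2\pi iz}}+\int_{\arg z=-\alpha}\frac{H(z)\,dz}{e^{2\pi iz}-1},$$

with both rays directed outward.

On the upper ray, $|z^{i\xi}|\le e^{-\alpha\lambda}$ and $|1-e^{2\pi iz}|^{-1}\le1+1/|z|$. On the lower ray, $|z^{i\xi}|\le e^{\alpha m\lambda}$ and $|e^{2\pi iz}-1|^{-1}\le e^{-\pi|z|}(1+1/|z|)$. By (13), both integrands are bounded in modulus by

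$$2(1+|z|)\,e^{-t|z|\sin\epsilon}\,e^{-(\alpha-\epsilon)\lambda}.$$

Integrate, and use $t\ge1-\vartheta$. □

**THEOREM 5.** *Run a generator that is exact on $\mathcal M$ with the error-free box for the geometric distribution of mean $\mu$. Then, uniformly over all such generators,*

$$E(B)\ge\Big(\frac{\pi^2}2-o(1)\Big)\log\mu\qquad(\mu\to\infty).$$

PROOF. Let $\theta=\mu/(1+\mu)$ and $d_x=p_x-p_{x+1}=(1-\theta)^2\theta^x$. We consider real $\lambda$ and integer $n$ with

$$\log\mu\le\lambda\le\mu^{1-\epsilon},\qquad\epsilon\mu\le n\le\mu/\epsilon.$$

Asymptotic statements refer to $\mu\to\infty$ with $\epsilon$ fixed, and are uniform in these ranges.

*The competing distribution.* Put $w(0)=0$, and $w(x)=\chi(x)T'(\lambda\log(x/n))$ for $x\ge1$. Since $w\ge-1$, the sequence

$$\tilde q_y=\sum_{x\ge y}d_x(1+w(x))$$

is nonnegative and nonincreasing. Its generating function differs from $k(s)$ by

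$$\sum_xd_xw(x)(1+s+\cdots+s^x)=\int_0^1\sum_x(x+1)d_xw(x)\,(s+(1-s)v)^x\,dv.$$

Expand $T'$, and apply Lemma 9 with $\vartheta=\theta(s+(1-s)v)\le\theta$. The difference is at most $\delta=C_\epsilon e^{-(\alpha-\epsilon)\lambda}$ in absolute value.

Let $q\in\mathcal M$ be $\tilde q$ divided by its sum. For large $\mu$,

$$\|k_q-k\|\le2\delta\le e^{-(\pi/2-3\epsilon)\lambda},\qquad q_n\le(1+2\delta)\tilde q_n.\tag{14}$$

*The decrease at $n$.* We have

$$p_n-\tilde q_n=-d_n\sum_{x\ge n}\theta^{x-n}w(x).$$

For $x\ge n$, $1-\chi(x)\le c\mu^2\exp(-\eta\epsilon\mu^\epsilon)$. Replacing $\chi$ by one therefore changes the sum by $o(1)$.

For $\xi=j\lambda$ with $1\le|j|\le m$, put $F(z)=\theta^z(1+z/n)^{i\xi}$. This function is analytic and bounded for $\operatorname{Re}z\ge0$, and decays exponentially in $\operatorname{Re}z$. The Abel–Plana formula (Olver, 1974, chapter 8) gives

$$\sum_{x\ge0}F(x)=\int_0^\infty F(x)\,dx+\frac{F(0)}2+i\int_0^\infty\frac{F(iy)-F(-iy)}{e^{2\pi y}-1}\,dy.$$

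Since $|\xi|/n\to0$, we have $|F'(iy)|\le2e^{|y|}$ for large $\mu$. So the last two terms are $O(1)$.

The number $a=n\log(1/\theta)$ lies in $[\epsilon/2,1/\epsilon]$. Two integrations by parts give

$$\int_0^\infty F(x)\,dx=n\int_1^\infty e^{-a(y-1)}y^{i\xi}\,dy=-\frac n{i\xi}+O\Big(\frac n{\lambda^2}\Big).$$

Multiply by $ijt_j$ and sum over $j$. As $\lambda\to\infty$ and $n/\lambda\to\infty$, we obtain

$$p_n-\tilde q_n=\frac{nd_n}\lambda\,(T(0)+o(1)).\tag{15}$$

In particular, $\tilde q_n\le p_n$ for large $\mu$.

*Summation.* Let $b=(\pi/2-3\epsilon)\lambda$. By Lemma 1 and (14),

$$P(X=n,\ B>b)\ge p_n-q_n\ge p_n-\tilde q_n-2\delta p_n.$$

The sum of $nd_n$ over our range of $n$ tends to $I_\epsilon=\int_\epsilon^{1/\epsilon}ye^{-y}dy$, and $\delta=o(1/\lambda)$. Thus (15) yields

$$P\big(B>(\pi/2-3\epsilon)\lambda\big)\ge\frac{(\pi-\epsilon)I_\epsilon-o(1)}\lambda.$$

Integrating over the range of $\lambda$ gives

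$$E(B)\ge\big((\pi/2-3\epsilon)(\pi-\epsilon)(1-\epsilon)I_\epsilon-o(1)\big)\log\mu.$$

Now let $\epsilon\downarrow0$. □

## 7. A lower bound for convex distributions.

For convex distributions one obstacle remains. The mass may be spread over $\log\mu$ different scales, each of which has only a small effect on $k$.

**THEOREM 6.** *For every $\mu\ge e^3$ there is a mixture $p$ of geometric distributions, with mean at most $\mu$, that has the following property. Any generator that is exact on the finite mixtures of geometric distributions, when run with the error-free box for $p$, satisfies*

$$E(B)\ge\log\log\mu-C.$$

PROOF. Let $V=\lfloor\log\mu\rfloor$. For $1\le j\le V$, let $X_j$ be geometric with $E(1+X_j)=e^j$, and let $p$ be the average of these $V$ distributions. Markov's inequality and the bound $P(X_j=n)\le e^{-j}$ give

$$P(|\log(1+X_j)-j|>t)\le2e^{-t}.$$

Fix $0\le t\le(V-2)/4$. For each $n$, let $q^{(n)}$ be the average of only those components with $|\log(1+n)-j|>t$. At most $2t+1\le V/2$ components are dropped. So the generating functions of $p$ and $q^{(n)}$ differ by at most $(2t+1)/V$. By Lemma 1,

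$$P\big(B\le\log V-\log(2t+1)\big)\le\sum_nq^{(n)}_n\le\frac2V\sum_{j=1}^VP(|\log(1+X_j)-j|>t)\le4e^{-t}.$$

Equivalently,

$$P(\log V-B\ge y)\le4\exp(-(e^y-1)/2)\qquad(0\le y\le\log(V/2)).$$

Since $\log V-B\le\log V$, integration over $y$ gives $E(\log V-B)\le C$. □

PROOF OF THEOREM 1. The first row follows from Theorem 2 and from Theorem 3, applied to the geometric distribution of mean $\mu$. The second follows from Theorems 4 and 5, since $E(\log(1+X))\le\log(1+\mu)$. The third follows from Theorems 4 and 6, since mixtures of geometric distributions are convex. □

Mixtures of geometric distributions are completely monotone. Theorem 6 therefore also shows that imposing alternating signs on the higher differences of $p$ saves at most a constant beyond convexity.
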